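\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\rare}{rare}
\DeclareMathOperator{\polylog}{polylog}

\title{Robust Learning of Unbalanced Bayesian Networks\\ in Nearly-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

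\begin{document}
\maketitle

\begin{abstract}
We consider learning a binary Bayesian network with a known graph after an adversary has replaced an $\eps$-fraction of the samples. Cheng and Lin gave a nearly-linear time algorithm with total variation error $O(\eps\sqrt{\log(1/\eps)/(\alpha c)})$, provided that all conditional probabilities lie in $[c,1-c]$ and all parental configurations have probability at least $\alpha=\widetilde\Omega(\eps^{2/3}c^{-1/3})$. They left open whether the dependence on $c$ and $\alpha$ can be removed.

We remove the dependence on $c$. For every graph, arbitrary conditional probabilities, and $\alpha$ as small as a constant times $\eps$, we obtain error $O(\eps\sqrt{\log(1/\eps)/\alpha}+\eps\log(1/\eps))$, still in nearly-linear time and with a nearly optimal number of samples. We also show that the dependence on $\alpha$ cannot be removed in the statistical query model: no algorithm of polynomial complexity improves the exponent in $\alpha^{-1/2}$, even when $c=1/4$.
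\end{abstract}

\section{Introduction}

A Bayesian network describes a distribution on many variables by a directed acyclic graph and a table of conditional probabilities~\cite{KF09}. When the graph is known and all variables are observed, the table can be learned by counting~\cite{Das97}. Counting is fragile, however: a small fraction of bad samples can cause an error that grows with the number of variables. This paper is about learning the table of a binary network under the following standard model of corruption.

\begin{definition}[$\eps$-Corrupted Samples]
\label{def:adv}
First, $N$ independent samples are drawn from an unknown distribution $P$. Then an adversary who knows $P$, the samples and the algorithm overwrites up to $\eps N$ of the samples with points of its choice. The resulting list is called an $\eps$-corrupted set of samples from $P$.
\end{definition}

The goal is to find a network $Q$ for which $\dtv(P,Q)$ is small regardless of the number $d$ of variables. The known efficient algorithms need two assumptions. The network must be \emph{$c$-balanced}, meaning that its conditional probabilities lie in $[c,1-c]$, and each assignment to the parents of each node must have probability at least $\alpha$. Let $m$ be the size of the table. With $N=\widetilde O(m/\eps^2)$ samples,\footnote{The notation $\widetilde O$ and $\widetilde\Omega$ hides polylogarithmic factors. Running times count arithmetic operations on real numbers.} Cheng, Diakonikolas, Kane and Stewart~\cite{CDKS18} achieved error $O(\eps\sqrt{\log(1/\eps)}/(\alpha c))$ in polynomial time when $\alpha=\widetilde\Omega(\eps/c)$. Cheng and Lin~\cite{CL21} achieved error
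\begin{equation}
\label{eq:CL}
O\bigl(\eps\sqrt{\log(1/\eps)}/\sqrt{\alpha c}\bigr)
\end{equation}
in time $\widetilde O(Nd)$ when $\alpha=\widetilde\Omega(\eps^{2/3}c^{-1/3})$. As far as we know, this is the best existing guarantee for general graphs.

Balance is a severe requirement. One table entry equal to $\eps$ raises~\eqref{eq:CL} above $\sqrt\eps$, and one entry below $\eps^2$ makes it vacuous. Networks with deterministic nodes, or with events of probability $1/d$ for large $d$, are therefore not covered. Neither parameter is needed if running time is ignored, since minimum-distance selection from a fine cover has error $O(\eps)$ (see~\cite{DL01}). This leads to a question raised in~\cite{CL21}:

\begin{quote}
\em Must the error of an efficient robust learner for Bayesian networks depend on $c$ and $\alpha$?
\end{quote}

\subsection{Our Results and Contributions}

The answer differs for the two parameters. Our main result is that balance is unnecessary.

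\begin{theorem}[informal statement]
\label{thm:simple}
Let $P$ be a Bayesian network on $\{0,1\}^d$ with a known graph and arbitrary conditional probabilities. Suppose that its parental configurations have probability at least $\alpha\ge C_0\eps$, for a universal constant $C_0$. From an $\eps$-corrupted set of $N=\widetilde\Omega(m/\eps^2)$ samples, one can compute in time $\widetilde O(Nd)$ a network $Q$ on the same graph with
\[
\dtv(P,Q)=O\bigl(\eps\sqrt{\log(1/\eps)/\alpha}+\eps\log(1/\eps)\bigr).
\]
\end{theorem}

The formal version, Theorem~\ref{thm:main}, is stronger in two ways. It allows configurations of probability below $\alpha$, and pays only the probability that a sample meets one of them. Also, if a balance parameter $c$ is supplied, its error is never larger than~\eqref{eq:CL}. Thus it contains the main theorem of~\cite{CL21}, although the factor hidden in our sample size is $\log^3(m/\eps)$ where theirs is $\log(m/\eps)$. The sample size is nearly optimal, as accuracy $\eps$ requires $\Omega(m/\eps^2)$ clean samples in the worst case~\cite{CanDKS17}.

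For the empty graph we have $\alpha=1$, so every binary product distribution is learned to error $O(\eps\log(1/\eps))$. The polynomial-time algorithm of~\cite{DKKLMS16} for this problem has error $O(\sqrt{\eps\log(1/\eps)})$.

Our second result shows that the remaining factor $\alpha^{-1/2}$ is inherent for statistical query (SQ) algorithms. Theorem~\ref{thm:sq} is the formal version.

\begin{theorem}[informal statement]
\label{thm:sq-simple}
Fix $\beta>0$. No SQ algorithm whose number of queries and inverse tolerance are polynomial in $m/\eps$ guarantees error $\eps\,\alpha^{-1/2+\beta}\polylog(1/\eps)$ for all $\alpha\ge C_0\eps$, even on $\frac14$-balanced networks.
\end{theorem}

The hard instances have $\alpha$ equal to a small constant power of $\eps$. They fix the best exponent in a bound of this form. We do not determine the best efficiently achievable error for every pair $(\eps,\alpha)$.

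\paragraph{Our Contributions.}
Earlier algorithms test the covariance of the samples in spectral norm. For unbalanced networks this test cannot separate rare values from outliers. We use test vectors that have both bounded variance and bounded entries. They suffice to control total variation distance, and along them every network has light tails. This replaces the spectral norm by a semidefinite program with diagonal constraints, and we show how to filter against that program in nearly-linear time without any dimension-dependent loss in the error.

The lower bound rests on a different observation. An adversary can concentrate its changes on the samples that activate unusually many of the relevant table entries, and these samples are hard to recognize.

\subsection{Related Work}

\paragraph{Bayesian Networks.}
The closest works are~\cite{CDKS18,CL21}. From~\cite{CDKS18} we take the expansion of a sample into an $m$-dimensional martingale with diagonal covariance. From~\cite{CL21} we take the plan of repeatedly recentering this expansion at an improved guess, and the use of its sparsity in sketching. For product distributions, total variation distance has recently been characterized by analytic proxies~\cite{AKVZ26,Smi26}. We need only an elementary upper bound, but for all graphs.

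\paragraph{Fast Robust Estimators.}
Efficient high-dimensional robust estimation began with~\cite{DKKLMS16,LRV16}, and nearly-linear time mean estimators appeared in~\cite{CDG19,DHL19}. Our filter follows Dong, Hopkins and Li~\cite{DHL19} in combining matrix multiplicative weights, sketched scores and soft downweighting. Our gradual lowering of a variance bound is similar to the recursive preconditioning of~\cite{KLSU19,CDGW19}.

\paragraph{Semidefinite Programs with Diagonal Constraints.}
Semidefinite relaxations of bounded test vectors were used for filtering untrusted batches by Jain and Orlitsky~\cite{JO20} and by Chen, Li and Moitra~\cite{CLM20}. The dual certificate, a dominating diagonal matrix of small trace, is used in that setting in~\cite{KMMMU26}. Computing such a matrix is the Grothendieck factorization problem~\cite{Tro09}, and fast solvers for diagonally constrained programs are given in~\cite{AK16,LP20}. Lemma~\ref{lem:rescale} is a simple variant of these results.

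\paragraph{Statistical Query Lower Bounds.}
The SQ model is due to Kearns~\cite{Kea98}; see~\cite{FGRVX17} for problems about distributions. Moment matching was brought to robust estimation in~\cite{DKS17}. Diakonikolas, Kane and Sun~\cite{DKS22} hid a moment-matching distribution on a small set of coordinates to rule out $\ell_2$-error $o(\eps\sqrt{\log(1/\eps)})$ for binary products. We use the same hiding strategy with a different construction, which yields a polynomial loss in $1/\alpha$.

\paragraph{Organization.}
Section~\ref{sec:prelim} sets up the norms and the conditions on the good samples. Section~\ref{sec:overview} outlines the algorithm and states its two main lemmas, which are proved in Sections~\ref{sec:stable} and~\ref{sec:filter}. Section~\ref{sec:main} derives the main theorem from them. Section~\ref{sec:sq} proves the lower bound.

\section{Preliminaries}
\label{sec:prelim}

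\paragraph{Bayesian Networks.}
Let $H$ be a directed acyclic graph on $[d]$, numbered so that parents precede their children. An index $k=(i,a)$ consists of a node $i$ and a binary assignment $a$ to its parents. We identify the set of indices with $[m]$. The \emph{parental configuration} $\Pi_k$ is the set of $x\in\{0,1\}^d$ that agree with $a$ on the parents of $i$. A table $p\in[0,1]^m$ defines a network $P$: the bits $X(1),\dots,X(d)$ are drawn in order, and $X(i)=1$ with probability $p_{i,a}$ if the parents of $i$ took the values $a$.

\paragraph{Notations.}
We write $\circ$ for the entrywise product and $\inner{A,M}=\tr(AM)$ for symmetric matrices. Inequalities between vectors are entrywise, and $\norm{\cdot}_2$ is the Euclidean or spectral norm. For a set $J$ of coordinates with complement $\bar J$, the matrix $M[J]$ is $M$ with the rows and columns in $\bar J$ set to zero.

The true network is $P$, with table $p$. We put
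\[
\pi_k=\Pr_{X\sim P}[X\in\Pi_k],\qquad \sigma=\pi\circ p\circ(1-p).
\]
The samples before corruption are $X_1^\star,\dots,X_N^\star$, and the input is $S=(X_1,\dots,X_N)$. We split $[N]=G\cup B$, where $|B|\le\eps N$ and $X_j=X_j^\star$ for $j\in G$. The empirical frequencies of the configurations before and after corruption are $\pi^\star$ and $\pi^S$.

\paragraph{Parameters.}
We are given $\alpha$ with $C_0\eps\le\alpha\le1$, where $C_0\ge24$ is a large universal constant, and $c\in[0,1/2]$ such that $P$ is $c$-balanced. The value $c=0$ is always allowed. Define
\[
L=\min\left\{\sqrt{\frac{\ln(1/\eps)}{\alpha}}+\ln(1/\eps),\ \sqrt{\frac{\ln(1/\eps)}{\alpha c}}\right\},
\qquad
\rare_\alpha(P)=P\Bigl(\bigcup_{k:\,\pi_k<\alpha}\Pi_k\Bigr).
\]
Note that $L\ge1/\sqrt\alpha\ge 1$, and that $\rare_\alpha(P)=0$ if every configuration of positive probability has probability at least $\alpha$. The constants $C_1,C_2,C_3$ below do not depend on the choice of $C_0$.

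\subsection{A Norm for Total Variation Distance}

\begin{definition}
For $\tau\in\R^n_{\ge0}$, let
\[
\cV_\tau=\Bigl\{v:\ \norm{v}_\infty\le1,\ \sum_k\tau_kv_k^2\le1\Bigr\},\qquad
\cA_\tau=\Bigl\{A\succeq0:\ \max_kA_{kk}\le1,\ \sum_k\tau_kA_{kk}\le1\Bigr\}.
\]
For a vector $x$ and a symmetric matrix $M$, let $\norm{x}_\tau=\max_{v\in\cV_\tau}v^\top x$ and $\norm{M}_\tau=\max_{A\in\cA_\tau}|\inner{A,M}|$.
\end{definition}

We use the following immediate facts without comment. The norm $\norm{x}_\tau$ is a nondecreasing function of the numbers $|x_k|$. If $v\in\cV_\tau$, then $vv^\top\in\cA_\tau$. If $A\in\cA_\tau$, then $A[J]\in\cA_\tau$ and $(\sqrt{A_{kk}})_k\in\cV_\tau$. Discarding coordinates increases neither norm.

The next lemma, proved in Appendix~\ref{app:tv}, needs no assumption on either network.

\begin{lemma}
\label{lem:tv}
Let $Q$ be a network on $H$ with table $q$, and let $K\subseteq[m]$. With the norm taken over the coordinates in $K$,
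\[
\dtv(P,Q)\le4\norm{\pi\circ(p-q)}_\sigma+P\Bigl(\bigcup_{k\notin K}\Pi_k\Bigr).
\]
\end{lemma}

\subsection{Expanding the Samples}

\begin{definition}[\cite{CDKS18,CL21}]
For $x\in\{0,1\}^d$, a table $q$ and $k=(i,a)$, let $f(x,q)_k=\one[x\in\Pi_k]\,(x(i)-q_k)$.
\end{definition}

The vector $f(x,q)$ has entries in $[-1,1]$, and at most one nonzero entry for each node. For $X\sim P$, the entries of $f(X,p)$ belonging to node $i$ have mean zero given $X(1),\dots,X(i-1)$. Hence, as observed in~\cite{CDKS18},
\begin{equation}
\label{eq:moments}
\E f(X,p)=0,\qquad \E f(X,p)f(X,p)^\top=\diag(\sigma).
\end{equation}

\subsection{Deterministic Conditions on Good Samples}
\label{sec:cond}

Let $K^\star=\{k:\pi_k\ge\alpha/4\}$, and let $f_j$ be $f(X_j^\star,p)$ restricted to $K^\star$. We require that
\begin{equation}
\label{eq:cond-pi}
\norm{\pi^\star-\pi}_\infty\le\eps,
\end{equation}
and that every $u\in[0,1]^N$ with $\sum_j(1-u_j)\le2\eps N$ satisfies
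\begin{equation}
\label{eq:cond-mom}
\Bigl\|\frac1N\sum_ju_jf_j\Bigr\|_\sigma\le C_1\eps L,\qquad
\Bigl\|\frac1N\sum_ju_jf_jf_j^\top-\diag(\sigma)\Bigr\|_\sigma\le C_1\eps L^2.
\end{equation}

\begin{lemma}
\label{lem:cond}
If $N\ge m\ln^3(m/\eps)/\eps^2$, then \eqref{eq:cond-pi} and~\eqref{eq:cond-mom} hold with probability at least $19/20$, for a universal constant $C_1$.
\end{lemma}

The proof is in Appendix~\ref{app:cond}. The algorithm works with the set $K=\{k:\pi_k^S\ge\alpha/2\}$. Condition~\eqref{eq:cond-pi} gives $\norm{\pi^S-\pi}_\infty\le2\eps$, and therefore
\begin{equation}
\label{eq:K}
\{k:\pi_k\ge\alpha\}\subseteq K\subseteq K^\star.
\end{equation}
In particular, \eqref{eq:cond-mom} remains true on $K$, however the adversary influences this set. \emph{In Sections~\ref{sec:overview}--\ref{sec:main}, all vectors indexed by configurations are restricted to $K$.}

\subsection{Stability and Safe Weights}

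We adapt the usual stability condition of robust mean estimation to our matrix norm.

\begin{definition}
\label{def:stable}
Vectors $(z_j)_{j\in G}$ are \emph{$(\eps,\gamma)$-stable with respect to $(s,\tau)$} if every $u\in[0,1]^G$ with $\sum_{j\in G}(1-u_j)\le\eps N$ satisfies
\[
\Bigl\|\frac1N\sum_{j\in G}u_jz_jz_j^\top-\diag(s)\Bigr\|_\tau\le\gamma.
\]
A weight vector $w\in[0,1]^N$ is \emph{safe} if $\sum_{j\in G}(1-w_j)\le\sum_{j\in B}(1-w_j)$.
\end{definition}

Safe weights remove a total weight of at most $\eps N$ from $G$.

\section{Overview of Our Approach}
\label{sec:overview}

The algorithm of~\cite{CL21} rescales the coordinates of $f(X,q)$ to have variance about one and then applies a spectral mean estimator. To see why this needs balance, consider a root with $p_k=\eps/2$. The adversary can erase every sample in which this bit is $1$, and with them almost all of its variance. The rescaled samples are then far from stable, although the damage in total variation is only $O(\eps)$. The constraint $\norm{v}_\infty\le1$ in $\cV_\sigma$ stops a test from magnifying such coordinates.

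By Lemma~\ref{lem:tv}, we want to make $\norm{\pi\circ(p-q)}_\sigma$ small. Since $\sigma$ is unknown, we maintain a vector $\tau$ together with the guess $q$. Let
\[
s(q)=\pi^S\circ q\circ(1-q)
\]
be the variances predicted by $q$. We keep the invariant
\begin{equation}
\label{eq:inv}
\tau\ge s(q)\qquad\text{and}\qquad\norm{\pi\circ(p-q)}_\tau\le\rho
\end{equation}
for a fixed $\rho=\Theta(\eps L)$. At first $\tau$ is so large that any guess satisfies it. Each round halves the error in the current norm, and we spend this gain on lowering $\tau$. After logarithmically many rounds, $\norm{\cdot}_\tau$ dominates $\norm{\cdot}_\sigma$ up to a constant. A round relies on two lemmas.

\paragraph{Stability of $f(X,q)$.}
The invariant allows $s(q)_k$ and $\sigma_k$ to differ by an unbounded factor. Nevertheless, tests with bounded entries barely notice the difference.

\begin{lemma}
\label{lem:stable}
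Assume \eqref{eq:cond-pi} and~\eqref{eq:cond-mom}. Let $q\in[0,1]^K$ and $\tau$ satisfy~\eqref{eq:inv} with $\rho\le1$. Then:
\begin{itemize}
\item[(i)] $\cA_\tau\subseteq3\cA_\sigma$ and $\cV_\tau\subseteq\sqrt3\,\cV_\sigma$.
\item[(ii)] The vectors $(f(X_j,q))_{j\in G}$ are $(\eps,\gamma)$-stable with respect to $(s(q),\tau)$, where $\gamma=C_2(\eps L^2+\rho^2/\alpha+\rho/\sqrt\alpha)$ and $C_2\ge1$ is a universal constant.
\end{itemize}
\end{lemma}

\paragraph{Filtering with Bounded Tests.}
Given stability, we can suppress the bad samples along all tests at once. Below, $\nnz$ is the total number of nonzero entries of the vectors $z_j$.

\begin{lemma}
\label{lem:filter}
There is an algorithm \textsc{Filter} with the following guarantee. It receives $z_1,\dots,z_N\in[-1,1]^n$, $s\in[0,1]^n$, $\tau\in\R^n_{\ge0}$, $\eps$, $\gamma\ge1/N$ and $\delta\in(0,1/2)$. Suppose that $(z_j)_{j\in G}$ is $(\eps,\gamma)$-stable with respect to $(s,\tau)$, for an unknown partition $[N]=G\cup B$ with $|B|\le\eps N$. Then, with probability at least $1-\delta$, it returns in time $(\nnz+N+n)\polylog(Nn/\delta)$ safe weights $w$ such that
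\[
\Bigl\|\frac1N\sum_{j\in B}w_jz_jz_j^\top\Bigr\|_\tau\le C_3\gamma,
\]
where $C_3$ is a universal constant.
\end{lemma}

Two obstacles separate this from the spectral filter of~\cite{DHL19}. The matrices proposed by multiplicative weights may violate the diagonal constraints of $\cA_\tau$. Moreover, removing samples can create very negative eigenvalues after rescaling, which ruins the regret bound. We handle both by hiding a set of coordinates in each iteration. The hidden sets have small mass under a diagonal certificate, so they account for only a small fraction of the current norm.

\section{Stability Condition of \texorpdfstring{$f(X,q)$}{f(X,q)}}
\label{sec:stable}

This section proves Lemma~\ref{lem:stable}, and its hypotheses are in force throughout. Write $\Delta=p-q$. We first compare the predicted and true variances.

\begin{lemma}
\label{lem:var}
For every table $q$ and every $k\in K$,
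\begin{equation}
\label{eq:var}
|\sigma_k-s(q)_k|\le\pi_k|p_k-q_k|+\frac{4\eps}{\alpha}\,s(q)_k.
\end{equation}
Under~\eqref{eq:inv}, every $A\in\cA_\tau$ satisfies $\sum_kA_{kk}|\sigma_k-s(q)_k|\le\rho+4\eps/\alpha$.
\end{lemma}

\begin{proof}
The map $x\mapsto x(1-x)$ is $1$-Lipschitz on $[0,1]$, and $|\pi_k-\pi_k^S|\le2\eps\le(4\eps/\alpha)\pi^S_k$ on $K$. This gives~\eqref{eq:var}. For the second claim, $\sum_kA_{kk}\pi_k|\Delta_k|\le\sum_k\sqrt{A_{kk}}\,\pi_k|\Delta_k|\le\rho$ and $\sum_kA_{kk}s(q)_k\le\sum_kA_{kk}\tau_k\le1$.
\end{proof}

Next we bound the effect of centering at $q$ in place of $p$. Let $h_j=f(X_j,q)-f(X_j,p)$, so that $(h_j)_k=\one[X_j\in\Pi_k]\,\Delta_k$.

\begin{lemma}
\label{lem:shift}
Every $A\in\cA_\tau$ satisfies $\frac1N\sum_{j\in G}h_j^\top Ah_j\le8\rho^2/\alpha$.
\end{lemma}

\begin{proof}
The $k$-th column of $A^{1/2}$ has length $\sqrt{A_{kk}}$. By the triangle inequality,
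\[
\norm{A^{1/2}h_j}_2\le r_j:=\sum_k\sqrt{A_{kk}}\,|\Delta_k|\,\one[X_j\in\Pi_k].
\]
Recall that $\sum_k\sqrt{A_{kk}}\,\pi_k|\Delta_k|\le\rho$. Since $\pi_k\ge\alpha/4$, each $r_j$ is at most $4\rho/\alpha$. Since $\pi_k^\star\le2\pi_k$, we have $\frac1N\sum_{j\in G}r_j\le2\rho$. Multiplying the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Fix $A\in\cA_\tau$. Lemma~\ref{lem:var} gives $\sum_kA_{kk}\sigma_k\le1+\rho+4\eps/\alpha\le3$, so $A/3\in\cA_\sigma$. Taking $A=vv^\top$ gives the second inclusion in~(i).

For~(ii), take $u$ as in Definition~\ref{def:stable} and extend it by zero on $B$. Then \eqref{eq:cond-mom} applies to $u$. Put $a=\frac1N\sum_ju_jf_j^\top Af_j$ and $b=\frac1N\sum_ju_jh_j^\top Ah_j$. By~(i) and Lemmas~\ref{lem:var} and~\ref{lem:shift},
\[
|a-\inner{A,\diag(s(q))}|\le3C_1\eps L^2+\rho+4\eps/\alpha,\qquad a\le3+3C_1\eps L^2,\qquad b\le8\rho^2/\alpha.
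\]
For $j\in G$ we have $f(X_j,q)=f_j+h_j$, so the Cauchy--Schwarz inequality yields
\[
\Bigl|\frac1N\sum_ju_jf(X_j,q)^\top Af(X_j,q)-a\Bigr|\le b+2\sqrt{ab}
=O\Bigl(\frac{\rho^2}{\alpha}+\frac{\rho}{\sqrt\alpha}+\eps L^2\Bigr).
\]
Here we used $2\sqrt{\eps L^2\cdot\rho^2/\alpha}\le\eps L^2+\rho^2/\alpha$. Since $\rho\le\rho/\sqrt\alpha$ and $\eps/\alpha\le\eps L^2$, part~(ii) follows.
\end{proof}

\section{Robust Learning without Balance in Nearly-Linear Time}
\label{sec:main}

We can now state and prove the main theorem.

\begin{theorem}
\label{thm:main}
There is a universal constant $C_0$ for which the following holds. Let $0<C_0\eps\le\alpha\le1$. Let $P$ be any Bayesian network on $\{0,1\}^d$ with graph $H$ and table size $m$, and let $c\in[0,1/2]$ be such that $P$ is $c$-balanced. Let $S$ be an $\eps$-corrupted set of $N\ge m\ln^3(m/\eps)/\eps^2$ samples from $P$. With probability at least $9/10$, Algorithm~\ref{alg:main} returns in time $\widetilde O(Nd)$ a network $Q$ on $H$ with
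\[
\dtv(P,Q)\le O(\eps L)+\rare_\alpha(P).
\]
In particular, with $c=0$ it achieves, for every $P$,
\[
\dtv(P,Q)\le O\bigl(\eps\sqrt{\log(1/\eps)/\alpha}+\eps\log(1/\eps)\bigr)+\rare_\alpha(P).
\]
\end{theorem}

\begin{algorithm}[ht]
\caption{Learning an Unbalanced Bayesian Network}
\label{alg:main}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{The graph $H$, the samples $X_1,\dots,X_N$, and $\eps$, $\alpha$, $c$ (by default $c=0$).}
\Output{A Bayesian network $Q$ on $H$.}
Compute $\pi^S$ and $K=\{k:\pi_k^S\ge\alpha/2\}$\;
Set $\rho=C_4\eps L$, \ $\gamma=C_2(\eps L^2+\rho^2/\alpha+\rho/\sqrt\alpha)$, \ $T=\lceil\log_{4/3}(m^2/\eps^2)\rceil$\;
Set $q^0_k=1/2$ and $\tau^0_k=m/\eps^2$ for $k\in K$\;
\For{$t=0$ \KwTo $T-1$}{
 $w\leftarrow\textsc{Filter}\bigl((f(X_j,q^t))_{j\in[N]},\,s(q^t),\,\tau^t,\,\eps,\,\gamma,\,1/(20T)\bigr)$\;
 $q_k^{t+1}\leftarrow\sum_{j:X_j\in\Pi_k}w_jX_j(i)\big/\sum_{j:X_j\in\Pi_k}w_j$ for each $k=(i,a)\in K$\;
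 $\tau^{t+1}\leftarrow\tau^t/2+s(q^{t+1})$\;
}
\Return{the network whose table is $q^T$ on $K$ and $1/2$ elsewhere}\;
\end{algorithm}

The constant $C_4\ge1$ is chosen in Lemma~\ref{lem:refine}. If $\rho>1$, any output satisfies the theorem, so we assume $\rho\le1$. The proof has three steps: the invariant holds initially, each round preserves it, and the final norm is strong enough. In all three we assume \eqref{eq:cond-pi} and~\eqref{eq:cond-mom}, and that the calls to \textsc{Filter} succeed.

\begin{lemma}[Initialization]
\label{lem:init}
The pair $(q^0,\tau^0)$ satisfies~\eqref{eq:inv}.
\end{lemma}

\begin{proof}
Clearly $\tau^0\ge s(q^0)$. Each $v\in\cV_{\tau^0}$ has $\norm{v}_2\le\eps/\sqrt m$, and $\norm{\pi\circ(p-q^0)}_2\le\sqrt m$. So $\norm{\pi\circ(p-q^0)}_{\tau^0}\le\eps\le\rho$.
\end{proof}

\begin{lemma}[Refinement]
\label{lem:refine}
If $(q^t,\tau^t)$ satisfies~\eqref{eq:inv}, then $\norm{\pi\circ(p-q^{t+1})}_{\tau^t}\le\rho/2$, and $(q^{t+1},\tau^{t+1})$ satisfies~\eqref{eq:inv}.
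\end{lemma}

\begin{proof}
Write $q=q^t$, $\tau=\tau^t$ and $z_j=f(X_j,q)$. Lemma~\ref{lem:stable}(ii) shows that Lemma~\ref{lem:filter} applies. Let $\pi_k^w=\frac1N\sum_jw_j\one[X_j\in\Pi_k]$, and let $\pi^{w,B}_k\le\eps$ be the part of this sum coming from $B$. As $w$ is safe, $\pi_k^w\ge\pi_k^\star-2\eps\ge\pi_k-3\eps\ge\pi_k/2$. In particular $q^{t+1}$ is well defined, and
\[
\pi^w\circ(q^{t+1}-p)=\frac1N\sum_jw_jf(X_j,p)
=\frac1N\sum_{j\in G}w_jf_j+\frac1N\sum_{j\in B}w_jz_j-\pi^{w,B}\circ(p-q).
\]
We bound the three terms in $\norm{\cdot}_\tau$. The first is at most $\sqrt3\,C_1\eps L$, by~\eqref{eq:cond-mom} and Lemma~\ref{lem:stable}(i). For the second, each $v\in\cV_\tau$ satisfies
\[
\frac1N\sum_{j\in B}w_jv^\top z_j\le\sqrt\eps\,\Bigl(\frac1N\sum_{j\in B}w_j(v^\top z_j)^2\Bigr)^{1/2}\le\sqrt{C_3\eps\gamma}.
\]
The third is at most $4\eps\rho/\alpha$, because $\pi^{w,B}\le(4\eps/\alpha)\pi$. Using $1/\sqrt\alpha\le L$, $\eps L=\rho/C_4$ and $\eps/\alpha\le1/C_0$, we get $\eps\gamma\le C_2\rho^2(C_4^{-2}+C_0^{-1}+C_4^{-1})$. Since $\pi\le2\pi^w$,
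\[
\norm{\pi\circ(p-q^{t+1})}_\tau\le2\rho\left(\frac{\sqrt3\,C_1}{C_4}+\sqrt{C_2C_3\Bigl(\frac2{C_4}+\frac1{C_0}\Bigr)}+\frac4{C_0}\right).
\]
We fix $C_4$ and $C_0$ large enough that this is at most $\rho/2$.

Finally, $\tau^{t+1}\ge s(q^{t+1})$ by construction. Also $\tau^{t+1}\ge\tau^t/2$, so $\cV_{\tau^{t+1}}\subseteq\sqrt2\,\cV_{\tau^t}$, and the error in the new norm is at most $\rho/\sqrt2$.
\end{proof}

\begin{lemma}[Termination]
\label{lem:final}
We have $\cV_\sigma\subseteq4\cV_{\tau^T}$, and hence $\norm{\pi\circ(p-q^T)}_\sigma\le4\rho$.
\end{lemma}

\begin{proof}
Fix $v\in\cV_\sigma$ and let $a_t=\sum_k\tau_k^tv_k^2$, so that $v/\max\{1,\sqrt{a_t}\}\in\cV_{\tau^t}$. Inequality~\eqref{eq:var} gives $s(q^{t+1})_k\le2\sigma_k+2\pi_k|p_k-q_k^{t+1}|$. Using $v_k^2\le|v_k|$ and Lemma~\ref{lem:refine},
\[
\sum_ks(q^{t+1})_kv_k^2\le2+\rho\max\{1,\sqrt{a_t}\}\le3+a_t/4.
\]
Thus $a_{t+1}\le\frac34a_t+3$. Since $a_0\le m^2/\eps^2$, we get $a_T\le12+(3/4)^Ta_0\le13$, so $v/4\in\cV_{\tau^T}$. The second claim follows from the invariant at time $T$.
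\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The conditions of Section~\ref{sec:cond} fail with probability at most $1/20$. If they hold and the earlier calls to \textsc{Filter} succeeded, then the next call has a stable input and fails with probability at most $1/(20T)$. So Lemma~\ref{lem:final} holds with probability at least $9/10$. In that case Lemma~\ref{lem:tv} and~\eqref{eq:K} give $\dtv(P,Q)\le16\rho+\rare_\alpha(P)$.

Each node has at most $\log_2m$ parents, so the configurations met by all samples can be listed in time $\widetilde O(Nd)$. In each round the vectors $f(X_j,q^t)$ have at most $Nd$ nonzero entries in total, and their dimension is at most $m\le N$. A round therefore takes time $\widetilde O(Nd)$ by Lemma~\ref{lem:filter}, and there are $T=O(\log N)$ rounds.
\end{proof}

\section{Filtering with Bounded Tests}
\label{sec:filter}

This section proves Lemma~\ref{lem:filter}, and we assume its hypotheses. Let $\cT=\nnz+N+n$, and define
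\[
M(w)=\frac1N\sum_{j=1}^Nw_jz_jz_j^\top-\diag(s),\qquad R(w)=\frac1N\sum_{j\in B}w_jz_jz_j^\top.
\]
The algorithm can multiply a vector by $M(w)$ in time $O(\cT)$. It cannot see $R(w)$, but stability gives
\begin{equation}
\label{eq:MR}
\norm{M(w)-R(w)}_\tau\le\gamma\qquad\text{for all safe }w.
\end{equation}
An \emph{estimate} of a number $a\ge0$ is a number in $[a,2a]$. A \emph{scaling} is a matrix $D=\diag(\tau+y)$ with $y>0$ and $\sum_ky_k\le1$. We write $D(J)=\sum_{k\in J}D_{kk}$. Every $A\in\cA_\tau$ satisfies
\begin{equation}
\label{eq:AD}
\inner{A,D}\le2,\qquad\inner{A[J],D}\le D(J).
\end{equation}
Randomness is used only to compute estimates. We analyze the algorithm assuming that all estimates are correct, and account for failures at the end.

\subsection{Multiplicative Weights and Masking}

We use the standard regret bound for matrix multiplicative weights (MMW).

\begin{lemma}[see \cite{AK16}]
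\label{lem:mmw}
Let $0<\eta\le1$ and $T=\lceil\ln(2n)/\eta^2\rceil$. For symmetric $n\times n$ matrices $F_1,\dots,F_T$ with $\norm{F_t}_2\le1$, let $Y_t=\eta\sum_{i<t}F_i$ and $U_t=e^{Y_t}/\tr e^{Y_t}$. Then
\[
\frac1T\sum_tF_t\preceq\Bigl(\frac1T\sum_t\inner{U_t,F_t}+2\eta\Bigr)I.
\]
\end{lemma}

The bound holds for every sequence, so $F_t$ may be chosen after $U_t$. In our applications $\eta$ is a constant, and each $F_t$ can be applied to a vector in time $O(\cT)$. We access $U_t$ through the sketch used in~\cite{DHL19,CL21}.

\begin{lemma}
\label{lem:sketch}
In this setting, given $O(\cT)$ vectors $x$ with $O(\cT)$ nonzero entries in total, we can compute estimates of all the numbers $x^\top U_tx$ in time $\cT\polylog(Nn/\delta')$, with failure probability at most $\delta'$.
\end{lemma}

\begin{proof}
Since $\norm{Y_t}_2=O(\log 2n)$, a Taylor polynomial $\varphi$ of degree $O(\log 2n)$ approximates $e^{\lambda/2}$ within a factor $1\pm0.01$ at every eigenvalue $\lambda$ of $Y_t$. Draw a fresh Gaussian matrix $\Gamma$ with $O(\log(Nn/\delta'))$ rows, normalized to preserve squared lengths in expectation. Compute $Z=\Gamma\varphi(Y_t)$ row by row with Horner's rule. By the Johnson--Lindenstrauss lemma, with probability $1-\delta'$ we have $\norm{Zx}_2^2\in(1\pm0.1)\norm{\varphi(Y_t)x}_2^2$ for all given vectors and all standard basis vectors. Then $\norm{Zx}_2^2/\norm{Z}_F^2$ is within a factor $1.3$ of $x^\top U_tx$, and multiplying it by $1.3$ gives an estimate. Each product $Zx$ costs $O(\log(Nn/\delta'))$ per nonzero entry of $x$.
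\end{proof}

The next lemma turns $U_t$ into a legal test by hiding a few coordinates.

\begin{lemma}[Masking]
\label{lem:mask}
Let $D$ be a scaling, let $0<\theta<1$, and let $U\succeq0$ have trace one. Given estimates $\tilde u_k$ of $U_{kk}$, put
\[
J=\{k:\theta\tilde u_k>2D_{kk}\},\qquad A=\tfrac\theta2\,(D^{-1/2}UD^{-1/2})[\bar J].
\]
Then $D(J)\le\theta$ and $A\in\cA_\tau$.
\end{lemma}

\begin{proof}
For $k\in J$ we have $D_{kk}<\theta U_{kk}$, so $D(J)\le\theta$. For $k\notin J$ we have $A_{kk}=\theta U_{kk}/(2D_{kk})\le1$. Finally $\sum_k\tau_kA_{kk}\le\frac\theta2\tr U\le1$.
\end{proof}

Observe that $z_j^\top Az_j=\frac\theta2x_j^\top Ux_j$, where $x_j$ is $D^{-1/2}z_j$ with the coordinates in $J$ set to zero. So for $U=U_t$, a second use of Lemma~\ref{lem:sketch} gives estimates of all the scores $z_j^\top Az_j$.

\subsection{Filtering along One Test}

The following is the usual soft filter, in the form of~\cite{DHL19}.

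\begin{lemma}
\label{lem:down}
Let $w$ be safe and $A\in\cA_\tau$. Given estimates $\tilde a_j$ of $a_j=z_j^\top Az_j$, we can compute in time $N\polylog(Nn)$ safe weights $w'\le w$ with $\inner{A,R(w')}\le12\gamma$.
\end{lemma}

\begin{proof}
Let $g\in[0,1]^G$ have $\sum_jg_j\le\eps N$. Applying stability to $u=\one$ and to $u=\one-g$ shows that $\frac1N\sum_{j\in G}g_ja_j\le2\gamma$. Let $E=\{j:\tilde a_j>4\gamma/\eps\}$, so that $a_j>2\gamma/\eps$ on $E$. Then $|E\cap G|<\eps N$, since otherwise a vector $g$ of total weight $\eps N$ on $E\cap G$ would violate this bound. Setting $b_j=\tilde a_j\one[j\in E]$, we conclude that $\frac1N\sum_{j\in G}b_j\le4\gamma$.

We have $0\le b_j\le2n^2$. Define $w_j^{(i)}=w_j(1-b_j/(2n^2))^i$, and let $w'=w^{(i)}$ for the least $i\ge0$ with $\frac1N\sum_jw_j^{(i)}b_j\le8\gamma$. This sum is nonincreasing in $i$ and at most $2n^2/i$, so binary search over $i\le n^2N$ finds $w'$.

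Each step before stopping removes weight from $j$ in proportion to $w_j^{(i)}b_j$. The normalized sum of these numbers exceeds $8\gamma$, and $G$ contributes at most $4\gamma$. So each step removes more weight from $B$ than from $G$, and $w'$ is safe. Finally, $B\cap E$ contributes at most $8\gamma$ to $\inner{A,R(w')}$, and $B\setminus E$ contributes at most $\eps\cdot4\gamma/\eps$.
\end{proof}

\subsection{Computing a Diagonal Certificate}

\begin{lemma}
\label{lem:rescale}
Given $w$ and $\lambda\ge1/N$ with $\norm{M(w)}_\tau\le\lambda$, we can compute a scaling $D$ with $\pm M(w)\preceq2^{11}\lambda D$, using $O(\log(Nn))$ runs of MMW.
\end{lemma}

\begin{proof}
Write $M=M(w)$. We maintain a scaling $D=\diag(\tau+y)$ and a number $\mu$ with $\pm M\preceq\mu D$. The entries of $M$ lie in $[-1,1]$, so we can start with $y_k=1/n$ and $\mu=n^2$. It suffices to show how to halve $\mu$ when $\mu>2^{11}\lambda$.

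For each choice of sign, let $W=\pm D^{-1/2}MD^{-1/2}/\mu$, so $\norm{W}_2\le1$. Run MMW with $\eta=1/32$. In iteration $t$, obtain $(J_t,A_t)$ from $U_t$ by Lemma~\ref{lem:mask} with $\theta=1/64$, and set $F_t=W[\bar J_t]$. Then
\[
\inner{U_t,F_t}=\pm\frac{2}{\theta\mu}\inner{A_t,M}\le\frac{128\lambda}{\mu}\le\frac1{16},
\]
and Lemma~\ref{lem:mmw} gives $\frac1T\sum_tF_t\preceq I/8$. Split any vector as $x=x'+x''$, with $x'$ supported on $J_t$ and $x''$ on $\bar J_t$. Then
\[
x^\top(W-F_t)x=x'^\top W(x+x'')\le2\norm{x'}_2\norm{x}_2\le\tfrac18\norm{x}_2^2+8\norm{x'}_2^2.
\]
Averaging over $t$ gives $W\preceq I/4+8\Theta_\pm$, where $\Theta_\pm=\frac1T\sum_tI[J_t]$ is diagonal and $\tr(\Theta_\pm D)\le1/64$. Hence, for both signs,
\[
\pm M\preceq\frac\mu2\Bigl(\frac D2+16(\Theta_++\Theta_-)D\Bigr)\preceq\frac\mu2\diag(\tau+y'),
\]
where $y'_k=y_k/2+16(\Theta_++\Theta_-)_{kk}D_{kk}$. Since $y'>0$ and $\sum_ky'_k\le1/2+32/64=1$, the matrix $\diag(\tau+y')$ is a scaling.
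\end{proof}

\subsection{Halving the Contribution of the Bad Samples}

Fix the constants $\kappa=2^{12}$, $\theta=1/(144\kappa)$ and $C_3=880/\theta$. In Algorithm~\ref{alg:halve}, hiding $J_t$ makes the test legal, and hiding $J'_t$ keeps $F_t$ bounded.

\begin{algorithm}[ht]
\caption{One Phase of \textsc{Filter}}
\label{alg:halve}
\SetKwInOut{Input}{Input}
\Input{Safe weights $w^0$ and a number $\lambda\ge C_3\gamma$ with $\norm{R(w^0)}_\tau\le\lambda$.}
Compute a scaling $D$ with $\pm M(w^0)\preceq\kappa\lambda D$ (Lemma~\ref{lem:rescale})\;
Set $\eta=\theta^3$, \ $T=\lceil\ln(2n)/\eta^2\rceil$, \ $\omega=2\kappa\lambda/\theta^2$\;
\For{$t=1$ \KwTo $T$}{
 Obtain $(J_t,A_t)$ from $U_t$, $D$ and $\theta$ (Lemma~\ref{lem:mask})\;
 Compute safe $w^t\le w^{t-1}$ with $\inner{A_t,R(w^t)}\le12\gamma$ (Lemma~\ref{lem:down})\;
 Compute a scaling $D_t=\diag(\tau+y^t)$ with $\pm M(w^t)\preceq\kappa\lambda D_t$ (Lemma~\ref{lem:rescale})\;
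 Set $J_t'=\{k:\theta^2y_k^t>D_{kk}\}$ and $V_t=[n]\setminus(J_t\cup J_t')$\;
 Set $F_t=\omega^{-1}D^{-1/2}M(w^t)[V_t]\,D^{-1/2}$\;
}
\Return{$w^T$}\;
\end{algorithm}

\begin{lemma}
\label{lem:halve}
Algorithm~\ref{alg:halve} returns safe weights with $\norm{R(w^T)}_\tau\le\lambda/2$.
\end{lemma}

\begin{proof}
Write $M_t=M(w^t)$ and $R_t=R(w^t)$. The weights only decrease, so $0\preceq R_T\preceq R_t\preceq R_0$. By~\eqref{eq:MR}, $\norm{M_t}_\tau\le2\lambda$, which justifies the calls to Lemma~\ref{lem:rescale}. By~\eqref{eq:MR} and~\eqref{eq:AD}, for every $A\in\cA_\tau$ and every set $J$,
\begin{equation}
\label{eq:small}
\inner{A[J],R_t}\le\inner{A[J],R_0}\le\inner{A[J],M_0}+\gamma\le\kappa\lambda D(J)+\gamma.
\end{equation}
We also use two consequences of $\norm{a\pm b}_2^2\le2\norm{a}_2^2+2\norm{b}_2^2$, valid for all $A\succeq0$:
\begin{equation}
\label{eq:split}
A[\bar J]\preceq2A+2A[J],\qquad A\preceq2A[\bar J]+2A[J].
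\end{equation}

\emph{The matrices $F_t$ are bounded.}
The definition of $J'_t$ gives $D(J_t')\le\theta^2$. For $k\notin J_t'$ we have $(D_t)_{kk}\le2D_{kk}/\theta^2$. Hence $\pm M_t[V_t]\preceq\kappa\lambda D_t[V_t]\preceq\omega D$, which means $\norm{F_t}_2\le1$.

\emph{The gains are small.}
Since $A_t$ vanishes on $J_t$, we have $A_t[V_t]=A_t[\overline{J_t'}]$. By \eqref{eq:MR}, \eqref{eq:split} and~\eqref{eq:small},
\[
\inner{A_t[V_t],M_t}\le\gamma+2\inner{A_t,R_t}+2\inner{A_t[J_t'],R_t}\le27\gamma+2\kappa\theta^2\lambda.
\]
Therefore $\omega\inner{U_t,F_t}=\frac2\theta\inner{A_t[V_t],M_t}\le54\gamma/\theta+4\kappa\theta\lambda$. As $2\eta\omega=4\kappa\theta\lambda$, Lemma~\ref{lem:mmw} gives
\[
\frac1T\sum_tM_t[V_t]\preceq\xi D,\qquad\xi=54\gamma/\theta+8\kappa\theta\lambda.
\]

\emph{Restoring the hidden coordinates.}
Fix $A\in\cA_\tau$. The last display, with \eqref{eq:MR} and~\eqref{eq:AD}, gives $\frac1T\sum_t\inner{A[V_t],R_t}\le2\xi+\gamma$. Since $D(\bar V_t)\le2\theta$, inequality~\eqref{eq:small} gives $\inner{A[\bar V_t],R_t}\le2\kappa\theta\lambda+\gamma$. By~\eqref{eq:split},
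\[
\inner{A,R_T}\le\frac1T\sum_t\inner{A,R_t}\le4\xi+4\kappa\theta\lambda+4\gamma\le36\kappa\theta\lambda+\frac{220\gamma}{\theta}\le\frac\lambda4+\frac\lambda4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
The weights $w=\one$ are safe and satisfy $\norm{R(w)}_\tau\le n^2$. Start with $\lambda=n^2$. While $\lambda>C_3\gamma$, run Algorithm~\ref{alg:halve} and halve $\lambda$. Lemma~\ref{lem:halve} shows that the final weights have the required properties.

There are $O(\log(Nn))$ phases, and each makes $O(\log 2n)$ calls to Lemmas~\ref{lem:down} and~\ref{lem:rescale}. The total number of MMW iterations is thus $\polylog(Nn)$. Each $F_t$ is stored as a multiple of some $M(w)$ with a diagonal matrix on both sides, so it can be applied in time $O(\cT)$. Each iteration uses Lemma~\ref{lem:sketch} at most twice. Taking $\delta'=\delta/\polylog(Nn)$ and a union bound completes the proof.
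\end{proof}

\section{A Statistical Query Lower Bound}
\label{sec:sq}

An SQ algorithm with tolerance $\nu$ accesses a distribution $P'$ by adaptively choosing functions $\psi:\{0,1\}^d\to[-1,1]$. For each one it receives an arbitrary value within $\nu$ of $\E_{P'}\psi$. We say that it \emph{$\eps$-robustly learns} a class to error $\delta$ if, for every $P$ in the class and every $P'$ with $\dtv(P,P')\le\eps$, it outputs with probability at least $2/3$ a distribution within total variation distance $\delta$ of $P$. This is the usual SQ counterpart of Definition~\ref{def:adv}: by coupling, $N$ samples from $P'$ form a $2\eps$-corrupted set of samples from $P$, except with probability $e^{-\eps N/3}$.

\begin{theorem}
\label{thm:sq}
For every $\beta\in(0,1/2)$ and integer $t\ge1$ there are $\alpha_0>0$ and $\kappa\ge2$ with the following property. Let $0<\alpha\le\alpha_0$ and $0<\eps\le\alpha^\kappa$. For infinitely many $d$ there is a graph $H$ on $d$ nodes, with table size $m\le d/\alpha$, such that no SQ algorithm with $d^t$ queries of tolerance $d^{-t}$ can $\eps$-robustly learn, to error $\eps\,\alpha^{-1/2+\beta}$, the class of $\frac14$-balanced networks on $H$ with $\min_k\pi_k\ge\alpha$.
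\end{theorem}

To deduce Theorem~\ref{thm:sq-simple}, we may assume $\beta<1$. Apply Theorem~\ref{thm:sq} with $\beta/2$, and with $t$ larger than the exponent of the algorithm. Take $\eps=\alpha^\kappa$, with $\alpha$ so small that the polylogarithmic factor is below $\alpha^{-\beta/2}$. Then let $d$ grow.

The notation introduced below is local to this section. Put $C=(4e)^{8t}\sqrt{8e}$, and fix an integer $r$ such that $b=2^{-r}$ satisfies $C\le b^{-\beta/2}$. Define
\[
h=\Bigl\lfloor\frac{\log_2(1/\alpha)}r\Bigr\rfloor,\qquad s=\frac{4h}b,\qquad T=8th,\qquad\Delta=\eps\,(C\sqrt b)^{-h}.
\]
For small enough $\alpha_0$ we have $h\ge1$, $s>T$ and, since $\alpha\le b^h<\alpha/b$,
\begin{equation}
\label{eq:big}
\Delta\ge\eps\,(b/\alpha)^{(1-\beta)/2}\ge9\eps\,\alpha^{-1/2+\beta}.
\end{equation}
Also $\Delta\le\eps b^{-h}$ and $\eps\le2^{-\kappa h}$, while $s$ and $T$ are constant multiples of $h$. So for large enough $\kappa$,
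\begin{equation}
\label{eq:tiny}
\Delta2^s\bigl(1+(4e)^Tb^{-s}\bigr)\le\tfrac12,\qquad(\Delta2^s)^2\le\eps.
\end{equation}

\paragraph{The Networks.}
Let $\F$ be a large finite field. The graph has $s|\F|$ \emph{blocks}, indexed by $[s]\times\F$, each consisting of $r$ roots. For every set $J$ of $h$ blocks there is a \emph{leaf} whose parents are the $rh$ roots in these blocks. Thus $m\le2^{rh}d\le d/\alpha$, and $d=rs|\F|+\binom{s|\F|}h\le|\F|^{2h}$ when $\F$ is large.

Let $y_i\in\{0,1\}$ be the AND of the bits in block $i$, and let $y_J=\prod_{i\in J}y_i$. Encode the value of leaf $J$ as $z_J\in\{\pm1\}$. Let $P_0$ be the uniform distribution on all $d$ bits, and let $\E$ denote expectation under $P_0$. Under $P_0$ the $y_i$ are independent with mean $b$. For a set $W$ of $s$ blocks, let $P_W$ have density
\[
\prod_{J\subseteq W}(1+\Delta y_Jz_J)
\]
with respect to $P_0$; here and below $J$ ranges over sets of size $h$. In words, a leaf inside $W$ is slightly biased when all its parents equal $1$. Both $P_0$ and $P_W$ are $\frac14$-balanced networks on $H$, and their configurations have probability at least $b^h\ge\alpha$.

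\begin{lemma}
\label{lem:far}
$\dtv(P_W,P_0)\ge\Delta/4$.
\end{lemma}

\begin{proof}
The roots have the same law under both networks. The sum $\sum_{i\in W}y_i$ has mean $4h$ and variance at most $4h$, so by Chebyshev's inequality it is at least $h$ with probability at least $1/2$. In that case some leaf is biased, and the conditional laws of the leaves are at distance at least $\Delta/2$.
\end{proof}

\paragraph{The Corruption.}
The adversary cancels the bias using samples in which most blocks of $W$ are on. Such a sample activates many leaves at once, so few of them are needed. Let $x_j=\frac12+\frac j{2T}$ for $0\le j\le T$. Lagrange interpolation gives coefficients $a_j$ with
\begin{equation}
\label{eq:lagrange}
\sum_ja_j\varphi(x_j)=\varphi(b)\ \text{ whenever }\deg\varphi\le T,\qquad
\sum_j|a_j|\le\sum_j\frac{(2T)^T}{j!\,(T-j)!}=\frac{(4T)^T}{T!}\le(4e)^T.
\end{equation}
Let $\ell_x(1)=x/b$ and $\ell_x(0)=(1-x)/(1-b)$. This is the likelihood ratio between bits of means $x$ and $b$. Define
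\[
g_{W,J}=\sum_ja_j\prod_{i\in W\setminus J}\ell_{x_j}(y_i),\qquad
F_W=\Delta\sum_{J\subseteq W}y_Jz_J\,(1-g_{W,J}).
\]
We have $\E F_W=0$. Since $|g_{W,J}|\le(4e)^Tb^{-s}$, \eqref{eq:tiny} gives $|F_W|\le1$. So $1+F_W$ is the density, with respect to $P_0$, of a distribution $P_W'$.

\begin{lemma}
\label{lem:close}
$\dtv(P_W,P_W')\le\eps$.
\end{lemma}

\begin{proof}
By~\eqref{eq:tiny}, the density of $P_W$ differs pointwise from $1+\Delta\sum_{J\subseteq W}y_Jz_J$ by at most $e^{\Delta2^s}-1-\Delta2^s\le(\Delta2^s)^2\le\eps$. Hence
\[
2\dtv(P_W,P'_W)\le\eps+\Delta\,\E\Bigl|\sum_{J\subseteq W}y_Jz_Jg_{W,J}\Bigr|.
\]
Note that $y_J\prod_{i\in W\setminus J}\ell_x(y_i)=(b/x)^h\,y_J\prod_{i\in W}\ell_x(y_i)$. Let $\E_x$ denote expectation when the $y_i$ have mean $x$ and the $z_J$ remain uniform. Changing measure, and then using Cauchy--Schwarz and the orthogonality of the $z_J$,
\[
\E\Bigl|\sum_{J\subseteq W}y_Jz_Jg_{W,J}\Bigr|
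\le\sum_j|a_j|\Bigl(\frac b{x_j}\Bigr)^h\E_{x_j}\Bigl|\sum_{J\subseteq W}y_Jz_J\Bigr|
\le\sum_j|a_j|\Bigl(\frac b{x_j}\Bigr)^{h/2}\sqrt{\binom shb^h}.
\]
Since $x_j\ge1/2$ and $\binom shb^h\le(4e)^h$, this is at most $(4e)^T(8eb)^{h/2}=(C\sqrt b)^h=\eps/\Delta$.
\end{proof}

\begin{lemma}
\label{lem:orth}
If $|W\cap W'|\le T$, then $\E[F_WF_{W'}]=0$.
\end{lemma}

\begin{proof}
Averaging over the leaves, and then over the blocks in $J$, gives
\[
\E[F_WF_{W'}]=\Delta^2b^h\sum_{J\subseteq W\cap W'}\E\bigl[(1-g_{W,J})(1-g_{W',J})\bigr].
\]
Condition on $(y_i)_{i\in W'}$, which fixes $g_{W',J}$. Likelihood ratios have mean one, so the conditional expectation of $g_{W,J}$ is $\sum_ja_j\varphi(x_j)$, where $\varphi(x)=\prod_{i\in(W\cap W')\setminus J}\ell_x(y_i)$. This polynomial has degree at most $T$ and $\varphi(b)=1$. By~\eqref{eq:lagrange} the conditional expectation is $1$, so every term vanishes.
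\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
We combine the designs of~\cite{NW94} with the standard orthogonality argument for SQ algorithms~\cite{BFJKMR94}. Identify $[s]$ with a subset of $\F$, and let $\mathcal W$ consist of the sets $\{(i,\varphi(i)):i\in[s]\}$ for polynomials $\varphi$ over $\F$ of degree at most $T$. Two different polynomials give sets sharing at most $T<s$ blocks. So $|\mathcal W|=|\F|^{T+1}\ge d^{4t}$, and the functions $F_W$ for $W\in\mathcal W$ are orthogonal.

For any query $\psi$ we have $\E_{P'_W}\psi-\E\psi=\E[\psi F_W]$. As $\E F_W^2\le1$, Bessel's inequality gives $\sum_W\E[\psi F_W]^2\le1$. Thus $\E\psi$ is a valid answer for all but at most $d^{2t}$ of the distributions $P'_W$.

Suppose a learner exists, and consider the oracle that answers $\E\psi$ whenever this is valid. For each fixing of the learner's randomness, its run on $P'_W$ equals its run on $P_0$ for all but $d^{3t}$ sets $W$. Hence for some $W$ the two runs agree with probability at least $1-d^{-t}>2/3$. With probability at least $2/3$ the run on $P_0$ learns $P_0$. By Lemma~\ref{lem:close}, with probability at least $2/3$ the run on $P'_W$ learns $P_W$. The three events therefore intersect, and so $\dtv(P_W,P_0)\le2\eps\alpha^{-1/2+\beta}$. This contradicts Lemma~\ref{lem:far} and~\eqref{eq:big}.
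\end{proof}

\appendix

\section{Deterministic Conditions on Good Samples}
\label{app:cond}

We first prove a tail bound for a single test, and then make it uniform over $\cA_\sigma$. All vectors in this appendix are restricted to $K^\star$. We use the following published inequalities, in which the $\xi_j$ are independent uniform signs.

\begin{itemize}
\item \emph{Vector martingales}~\cite[Theorems 3.4 and 3.5]{Pin94}. Let $Y_1,\dots,Y_d$ be martingale differences in a Euclidean space, and let $Z=\norm{\sum_iY_i}_2$. If $\norm{Y_i}_2\le1$ and $\sum_i\E[\norm{Y_i}_2^2\mid\text{past}]\le V$ almost surely, then $\Pr[Z\ge r]\le2\exp(-r^2/(2V+2r/3))$. If $\norm{Y_i}_2\le b_i$ for constants $b_i$, then $\Pr[Z\ge r]\le2\exp(-r^2/(2\sum_ib_i^2))$.
\item \emph{Matrix Rademacher series}~\cite[Theorem 4.1.1]{Tro15}. For fixed symmetric matrices $M_j$ of dimension at most $m$, we have $\E\|\sum_j\xi_jM_j\|_2\le\sqrt{2\ln(2m)}\,\|\sum_jM_j^2\|_2^{1/2}$.
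\item \emph{Contraction}~\cite[Theorem 4.12]{LT91}. If $\phi$ is $1$-Lipschitz with $\phi(0)=0$ and $\mathcal X\subseteq\R^N$ is bounded, then $\E\sup_{x\in\mathcal X}|\sum_j\xi_j\phi(x_j)|\le2\,\E\sup_{x\in\mathcal X}|\sum_j\xi_jx_j|$.
\end{itemize}

\begin{lemma}
\label{lem:tail}
Let $A\in\cA_\sigma$, $X\sim P$ and $Z=\norm{A^{1/2}f(X,p)}_2$. Then
\[
\Pr\bigl[Z\ge4\sqrt{u/\alpha}+2u\bigr]\le2e^{-u}\quad\text{for all }u>0,\qquad
\E(Z^2-16L^2)_+\le128\eps L^2.
\]
\end{lemma}

\begin{proof}
Let $k$ be the configuration of node $i$ that occurs in $X$; it is determined by the earlier bits. Put $Y_i=(X(i)-p_k)A^{1/2}e_k$ if $k\in K^\star$, and $Y_i=0$ otherwise. These are martingale differences with sum $A^{1/2}f(X,p)$ and $\norm{Y_i}_2\le1$. Their conditional variances add up to at most
\[
\sum_{k\in K^\star}A_{kk}p_k(1-p_k)\le\frac4\alpha\sum_{k\in K^\star}A_{kk}\sigma_k\le\frac4\alpha.
\]
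The first martingale inequality now gives the first claim.

If $c>0$, then $\sigma_k\ge\alpha c/8$, so $\tr A\le8/(\alpha c)$. The second martingale inequality, with $b_i^2$ equal to the sum of $A_{kk}$ over the configurations of node $i$, gives $\Pr[Z\ge4\sqrt{u/(\alpha c)}]\le2e^{-u}$.

Take $u=x\ln(1/\eps)$ with $x\ge1$. Whichever term attains the minimum in $L$, we obtain $\Pr[Z\ge4xL]\le2\eps^x\le2\eps e^{1-x}$. Hence
\[
\E(Z^2-16L^2)_+=\int_1^\infty32L^2x\Pr[Z>4xL]\,dx\le128\eps L^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cond}]
By Hoeffding's inequality, \eqref{eq:cond-pi} fails with probability at most $2me^{-2N\eps^2}\le1/100$.

Let $D=\diag(\sigma+\one/m)$ and $g_j=D^{-1/2}f_j$. Every $A\in\cA_\sigma$ has $\inner{A,D}\le2$. Therefore
\begin{equation}
\label{eq:dom}
\norm{x}_\sigma\le\sqrt2\,\norm{D^{-1/2}x}_2,\qquad\norm{M}_\sigma\le2\norm{D^{-1/2}MD^{-1/2}}_2.
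\end{equation}
By~\eqref{eq:moments}, $\E g_j=0$ and $\E g_jg_j^\top\preceq I$. In particular,
\begin{equation}
\label{eq:e1}
\E\Bigl\|\frac1N\sum_jf_j\Bigr\|_\sigma\le\sqrt{2m/N}\le\eps.
\end{equation}

The matrix $A_0=D^{-1}/m$ belongs to $\cA_\sigma$, and $\norm{g_j}_2^2=m\,f_j^\top A_0f_j$. So Lemma~\ref{lem:tail} and a union bound give $\E\max_j\norm{g_j}_2^2=O(m\ln^2(2N)/\alpha)$. As $\ln^2(2N)/N$ decreases for $N\ge4$, our lower bound on $N$ implies
\[
\zeta^2:=\frac{2\ln(2m)}N\,\E\max_j\norm{g_j}_2^2=O(\eps^2/\alpha).
\]
Let $\Lambda=\E\|\frac1N\sum_j\xi_jg_jg_j^\top\|_2$. Symmetrization gives $\E\|\frac1N\sum_jg_jg_j^\top\|_2\le1+2\Lambda$. We apply the matrix Rademacher bound conditionally on the samples, using $\sum_j(g_jg_j^\top)^2\preceq\max_j\norm{g_j}_2^2\cdot\sum_jg_jg_j^\top$, and then the Cauchy--Schwarz inequality. This gives $\Lambda\le\zeta\sqrt{1+2\Lambda}$, so
\[
\Lambda\le\zeta+2\zeta^2=O(\eps/\alpha)=O(\eps L^2).
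\]

Let $\phi(x)=(x-16L^2)_+$. Symmetrization and~\eqref{eq:dom}, together with contraction for the second bound, give
\begin{equation}
\label{eq:e2}
\E\Bigl\|\frac1N\sum_jf_jf_j^\top-\diag(\sigma)\Bigr\|_\sigma\le4\Lambda,\qquad
\E\sup_{A\in\cA_\sigma}\Bigl|\frac1N\sum_j\phi(f_j^\top Af_j)-\E\phi(f_1^\top Af_1)\Bigr|\le8\Lambda.
\end{equation}
By Markov's inequality, with probability at least $97/100$ the three random variables in \eqref{eq:e1} and~\eqref{eq:e2} are at most $100$ times these bounds. Assume this event. It proves~\eqref{eq:cond-mom} for $u=\one$.

Now let $\sum_j(1-u_j)\le2\eps N$. For every $A\in\cA_\sigma$, the second bound in~\eqref{eq:e2} and Lemma~\ref{lem:tail} give
\[
0\le\frac1N\sum_j(1-u_j)f_j^\top Af_j\le32\eps L^2+\frac1N\sum_j\phi(f_j^\top Af_j)=O(\eps L^2).
\]
For $v\in\cV_\sigma$, taking $A=vv^\top$ and applying Cauchy--Schwarz gives $|\frac1N\sum_j(1-u_j)v^\top f_j|\le\sqrt{2\eps\cdot O(\eps L^2)}=O(\eps L)$. Subtracting these two quantities from the case $u=\one$ proves~\eqref{eq:cond-mom}.
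\end{proof}

\section{Proof of Lemma~\ref{lem:tv}}
\label{app:tv}

For $J\subseteq[m]$, let $Q_J$ be the network whose table is $q$ on $J$ and $p$ elsewhere. On the support of $P$ we have $Q_{J\cup J'}/P=(Q_J/P)(Q_{J'}/P)$ for disjoint $J$ and $J'$. Moreover, $\dtv(P,Q_J)=\E_P(1-Q_J/P)_+$, and $(1-xy)_+\le(1-x)_++(1-y)_+$ for $x,y\ge0$. So $J\mapsto\dtv(P,Q_J)$ is subadditive over disjoint unions. Since $Q_{\bar K}/P=1$ outside $\bigcup_{k\notin K}\Pi_k$, the set $\bar K$ contributes at most the probability of this union.

Write $\Delta=p-q$, and let $\delta>0$ be any upper bound on $\norm{\pi\circ\Delta}_\sigma$ over $K$. It remains to show that $\dtv(P,Q_K)\le4\delta$, and we may assume $\delta\le1/4$. Split the indices in $K$ with $\Delta_k\ne0$ into
\[
J_1=\{k:|\Delta_k|>2\delta p_k(1-p_k)\},\qquad J_2=\{k:0<|\Delta_k|\le2\delta p_k(1-p_k)\}.
\]

Let $a=\sum_{k\in J_1}\pi_k|\Delta_k|$. Since $\dtv(P,Q_{\{k\}})=\pi_k|\Delta_k|$, subadditivity gives $\dtv(P,Q_{J_1})\le a$. We have $\sum_{k\in J_1}\sigma_k\le a/(2\delta)$. So the sign vector of $\Delta$ on $J_1$, divided by $\max\{1,\sqrt{a/(2\delta)}\}$, lies in $\cV_\sigma$. Testing with it gives $\delta\ge\min\{a,\sqrt{2\delta a}\}$, which forces $a\le\delta$.

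Let $b\ge0$ be given by $b^2=\sum_{k\in J_2}\pi_k\Delta_k^2/(p_k(1-p_k))$. The vector with entries $\Delta_k/(p_k(1-p_k)\max\{b,2\delta\})$ on $J_2$ lies in $\cV_\sigma$. Testing with it gives $\delta\ge b^2/\max\{b,2\delta\}$, which forces $b\le2\delta$. On $J_2$ we have $q_k(1-q_k)\ge p_k(1-p_k)-|\Delta_k|\ge p_k(1-p_k)/2$. The chain rule for KL divergence and the bound $\mathrm{KL}\le\chi^2$ give
\[
\mathrm{KL}(P\,\|\,Q_{J_2})\le\sum_{k\in J_2}\frac{\pi_k\Delta_k^2}{q_k(1-q_k)}\le2b^2.
\]
By Pinsker's inequality, $\dtv(P,Q_{J_2})\le b$. Altogether $\dtv(P,Q_K)\le a+b\le3\delta$. \qed

\end{document}
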